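# Greed costs 3 dB: exact correspondence recovery in Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of $\mathbf\Pi^*$ from $\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W$, where $\mathbf W$ is i.i.d. Gaussian noise and a constant fraction of the rows may be mismatched. Greedy estimators match each row separately, so they apply to many-to-one selection matrices as well as to permutations. We determine the cost of this generality. Suppose that $\mathbf B^*$ is known and that $\mathbf X\mathbf B^*$ is any fixed matrix with distinct rows. Allowing each row to be used up to $d$ times, for any fixed $d\ge2$, multiplies the signal-to-noise ratio (SNR) needed for a small mini-max error $\varepsilon$ by $2+O(1/\sqrt{\log(1/\varepsilon)})$. This holds uniformly in the design and in all dimensions. The main ingredient is a dimension-free converse to the union bound for nearest-neighbor decoding.

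For Gaussian $\mathbf X$ and unrestricted multiplicities, we obtain a log-determinant threshold. When the stable rank of $\mathbf B^*$ is $\omega(\log n)$, it equals $\mathsf{SNR}=8\log n/m$ for $n$ rows and $m$ responses. With enough samples and a constant fraction of matched rows, the estimator of Zhang and Li attains it without knowing $\mathbf B^*$.

## 1 INTRODUCTION

Re-pairing two lists of records is a classical problem [DeGroot and Goel, 1980] that underlies both database merging and linkage attacks. Most of its theory assumes a one-to-one correspondence, whereas real databases contain duplicates and omissions. Zhang and Li [2023a] therefore consider the unlabeled linear regression
$$\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W,$$
in which $\mathbf\Pi^*$ is a *selection matrix*: each row contains a single one, and the columns are unconstrained. They match every row of $\mathbf Y$ greedily and show that a constant SNR suffices when $\mathbf X$ is Gaussian and $\mathbf B^*$ has large stable rank. Their benchmark is an order-wise lower bound for permutations [Zhang et al., 2019].

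That benchmark cannot show whether anything is lost by giving up bijectivity. One might expect the loss to depend on the dimension and geometry of the rows of $\mathbf X\mathbf B^*$. We prove that, for exact recovery with bounded multiplicities, it is asymptotically a factor of two for every design.

**Related work.** For permutations and Gaussian designs, exact recovery thresholds were found by Dai et al. [2019], Kunisky and Niles-Weed [2022] and Wang et al. [2022]. Zhang and Li [2023b] give message-passing predictions.

The closest work is Dai et al. [2023]. For Gaussian databases, they show that mutual information $2\log n+\omega(1)$ suffices for linear assignment and that $4\log n+\omega(1)$ suffices for row-wise matching. Their converses concern the high-dimensional limiting model with independent edge weights. The factor two is thus known in that model. Kunisky and Niles-Weed [2022] also note that greedy matching has an inferior threshold in high dimension. A related comparison of joint and independent decoding of random binary codes appears in Tandon et al. [2019].

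For fixed designs, Collier and Dalalyan [2016] and Slawski et al. [2020] give conditions in terms of the minimum separation. Schwengber and Oliveira [2026] derive lower bounds from matchings in a proximity graph. These results do not locate the threshold of each design. In coding theory, Séguin [1998] and Barg and McGregor [2005] bound decoding errors from below by controlling the overlaps of pairwise error events. Our lower bound uses an entropy argument instead.

**Our contributions** are as follows.

- We prove a converse to the union bound for every finite point set in Euclidean space (Theorem 1). It gives a mini-max lower bound specific to selection matrices (Theorem 2).
- For every fixed design with distinct rows and known $\mathbf B^*$, we locate the small-error noise thresholds for permutations and for selection matrices of bounded multiplicity. Their ratio tends to two (Theorem 5). Corollary 7 treats Gaussian designs with arbitrary nonzero $\mathbf B^*$ and arbitrary multiplicities.
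- For Gaussian designs with stable rank $\omega(\log n)$ and enough samples, we show that the estimators of Zhang and Li [2023a] attain the sharp constant (Theorem 10). This also confirms their conjecture that the stable rank requirement $\log^4n$ is an artifact of the proof.

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\gg b$ if $a/b\to\infty$. The Euclidean norm is $\|\cdot\|$. We set $\mathsf{srank}(\mathbf B)=\|\mathbf B\|_{\rm F}^2/\|\mathbf B\|_{\rm OP}^2$ and $\mathsf{SNR}=\|\mathbf B^*\|_{\rm F}^2/(m\sigma^2)$. The standard Gaussian density on $\mathbb R^m$ is $\varphi$. The standard normal tail $Q$ satisfies
$$\frac{e^{-t^2/2}}{1+t}\lesssim Q(t)\le\tfrac12e^{-t^2/2},\qquad t\ge0.\tag{1}$$

## 2 PROBLEM SETTING

Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $x_j$, let $\mathbf B^*\in\mathbb R^{p\times m}$, and put $z_j=\mathbf B^{*\top}x_j$. We identify $\mathbf\Pi^*$ with a map $\pi^*:[n]\to[n]$. The rows of $\mathbf Y$ are
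$$y_i=z_{\pi^*(i)}+w_i,\qquad w_i\overset{\rm i.i.d.}{\sim}\mathsf N(0,\sigma^2\mathbf I_m).$$
Unless stated otherwise, $z_1,\dots,z_n$ are fixed, distinct and known. Lower bounds in this oracle case remain valid when $\mathbf B^*$ is unknown.

For $2\le h\le n$, let $\mathcal S_{d,h}$ consist of the maps that take each value at most $d$ times and have at most $h$ mismatched rows, that is, rows with $\pi(i)\ne i$. Thus $d=1$ gives permutations and $d=n$ gives general selection matrices. The mini-max error is
$$R_{d,h}(\sigma^2)=\inf_{\widehat\pi}\max_{\pi^*\in\mathcal S_{d,h}}\mathbb P(\widehat\pi\ne\pi^*).$$

Write $\Delta_{jl}=\|z_j-z_l\|$. We describe the design through its *energy*
$$V(t)=\sum_{j\ne l}\exp(-\Delta_{jl}^2/t),$$
where the sum is over ordered pairs. We also use
$$M(\sigma^2)=\sum_{j=1}^n\mathbb P\big(z_j\text{ is not the design point nearest to }z_j+w\big),\qquad w\sim\mathsf N(0,\sigma^2\mathbf I_m).$$
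This is the expected number of nearest-neighbor mistakes when every row is used once.

### 2.1 MINI-MAX LOWER BOUND

The union bound gives $M(\sigma^2)\le V(8\sigma^2)/2$. Our first theorem is a converse whose constant does not depend on $n$, $m$ or the points.

**Theorem 1.** *For all distinct $z_1,\dots,z_n\in\mathbb R^m$, all $\sigma>0$ and all $\delta\in(0,1]$,*
$$V\Big(\frac{8\sigma^2}{1+\delta}\Big)\le256^{1/\delta}\max\{M(\sigma^2),\,M(\sigma^2)^2\}.$$

**Theorem 2.** *Let $\delta\in(0,1]$ and $v=256^{-1/\delta}\,V(8\sigma^2/(1+\delta))$.*

1. *For every $d\ge2$, we have $R_{d,h}(\sigma^2)\ge\frac{h}{12n}\min\{1,v\}$.*
2. *For unrestricted multiplicities, $R_{n,h}(\sigma^2)\ge1-\exp(-\frac hn\min\{v,\sqrt v\})$.*
3. *Suppose an estimator applies one map $\mathbb R^m\to[n]$, which may depend on the design, to each row of $\mathbf Y$. Then for every permutation $\pi^*$ it fails with probability at least $1-\exp(-\min\{v,\sqrt v\})$.*

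**Remark 3.** Neither the square nor the slack $\delta$ can be removed from Theorem 1. If all points nearly coincide, then $V\approx n(n-1)$ and $M\approx n-1$. For two distant points, $V(8\sigma^2)/M(\sigma^2)$ is unbounded.

### 2.2 PROOFS

The difficulty is that one observation may be confusable with many points at once, and the union bound then overcounts. We sample a pair of points according to its energy and observe its midpoint in noise. The overcounting is measured by the conditional entropy of the pair. We show that this entropy is at most about $\log V$, and that only half of it has to be paid.

We first need a conditioned form of the relation between information and estimation error [Duncan, 1970, Guo et al., 2005]. The pathwise identity in its proof is known; see Venkat and Weissman [2012].

**Lemma 4.** *Under a law $P$, let $A$ take finitely many values and let $U=\mu_A+\xi$, with $\xi\sim\mathsf N(0,\mathbf I_m)$ independent of $A$. Let $\nu$ be $P$ conditioned on an event that is determined by $(A,U)$ and has probability $\omega>0$. Then for $\theta\in(0,1)$,*
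$$\mathbb E_\nu\log\frac{P(A\mid U)}{P(A)}\ge\frac{1-\theta}{2}\,\mathbb E_\nu\big\|\mu_A-\mathbb E_\nu[\mu_A\mid U]\big\|^2-\frac1\theta\log\frac1\omega.$$

*Proof.* Let $U_s=s\mu_A+\beta_s$, where $\beta$ is a standard Brownian motion independent of $A$, and take $U=U_1$. Put
$$Z_s=\sum_aP(a)e^{\langle\mu_a,U_s\rangle-s\|\mu_a\|^2/2},\qquad\widehat\mu_s=\mathbb E_P[\mu_A\mid U_s].$$
Itô's formula gives $d\log Z_s=\langle\widehat\mu_s,dU_s\rangle-\frac12\|\widehat\mu_s\|^2ds$. Hence
$$\log\frac{P(A\mid U)}{P(A)}=\langle\mu_A,U\rangle-\tfrac12\|\mu_A\|^2-\log Z_1=N+\tfrac12\Gamma,$$
where
$$N=\int_0^1\langle\mu_A-\widehat\mu_s,d\beta_s\rangle,\qquad\Gamma=\int_0^1\|\mu_A-\widehat\mu_s\|^2ds.$$

The integrand is bounded, so $\mathbb E_P\exp(-\theta N-\theta^2\Gamma/2)=1$. Under $\nu$ this expectation is at most $1/\omega$. Jensen's inequality then gives
$$\mathbb E_\nu N\ge-\tfrac\theta2\mathbb E_\nu\Gamma-\tfrac1\theta\log\tfrac1\omega.$$

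The bridge $(U_s-sU)_s$ is independent of $(A,U)$ under $P$, and therefore under $\nu$. Since $\widehat\mu_s$ is a function of $U$ and the bridge,
$$\mathbb E_\nu\|\mu_A-\widehat\mu_s\|^2\ge\mathbb E_\nu\|\mu_A-\mathbb E_\nu[\mu_A\mid U]\|^2.$$
Integrating over $s$ completes the proof. ∎

**Proof of Theorem 1.** Rescale so that $\sigma=1$, and abbreviate $V=V(8/(1+\delta))$ and $M=M(1)$. Define
$$f_j(u)=\varphi(u-z_j),\qquad K_{jl}=e^{-\Delta_{jl}^2/8},\qquad\mu_{jl}=\tfrac12(z_j+z_l),$$
$$b_{jl}(u)=K_{jl}^{\delta}\sqrt{f_j(u)f_l(u)}=K_{jl}^{1+\delta}\varphi(u-\mu_{jl}).$$
The Gaussian kernel is positive semidefinite. Hence so is the matrix $(b_{jl}(u))$, whose diagonal entries are $f_j(u)$. If $j^*(u)$ indexes the design point nearest to $u$, then
$$V=\sum_{j\ne l}\int b_{jl}(u)\,du,\qquad M=\int\sum_{j\ne j^*(u)}f_j(u)\,du.$$
We regard $b$ as a measure of total mass $V$ on triples $(j,l,u)$ with $j\ne l$. The analysis has three stages.

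**Stage I: pass to a core.** Let $\rho=(2/\delta)\log2$. Call a triple *balanced* if
$$|\log(f_j(u)/f_l(u))|\le\rho+\delta\Delta_{jl}^2/4.$$
For $u\sim\mathsf N(\mu_{jl},\mathbf I_m)$, this log-ratio is $\mathsf N(0,\Delta_{jl}^2)$. By (1) and $(a+b)^2\ge4ab$, the triple is unbalanced with probability at most $e^{-\rho\delta/2}=1/2$. So the unbalanced triples have mass at most $V/2$.

A balanced triple satisfies $b_{jl}\le2^{1/\delta}\min\{f_j,f_l\}$. Thus the balanced triples with $j^*(u)\in\{j,l\}$ have mass at most $2\cdot2^{1/\delta}M$.

For each $u$, start from $\mathcal C=[n]\setminus\{j^*(u)\}$. As long as some $j\in\mathcal C$ violates
$$\sum_{l\in\mathcal C\setminus\{j\}}b_{jl}(u)\ge\frac4\delta f_j(u),\tag{2}$$
delete the smallest such $j$. Call the final, possibly empty, set $\mathcal C(u)$. Deleting $j$ removes ordered pairs of total weight at most $(8/\delta)f_j(u)$. Hence the triples with $j,l\in\mathcal C(u)$ have mass
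$$\omega V\ge V/2-(2\cdot2^{1/\delta}+8/\delta)M\ge V/2-10\cdot2^{1/\delta}M,$$
where $\omega$ denotes their share of the total.

If $\omega<1/4$, then $V\le40\cdot2^{1/\delta}M\le256^{1/\delta}M$ and we are done. Assume from now on that $\omega\ge1/4$.

**Stage II: bound the entropy of the pair.** Let $(J,L,U)$ have law $P=b/V$. Then $A=(J,L)$ has distribution $K_{jl}^{1+\delta}/V$, and $U$ is $\mu_A$ plus independent standard Gaussian noise. Let $\nu$ be $P$ conditioned on $J,L\in\mathcal C(U)$. It is symmetric in $J$ and $L$. Put $D=\mathbb E_\nu\Delta_{JL}^2/8$.

Fix $u$ with $\mathcal C(u)\neq\emptyset$. By symmetry, $\bar z=\mathbb E_\nu[z_J\mid u]$ equals $\mathbb E_\nu[\mu_A\mid u]$. Set $v_j=z_j-\bar z$. Positive semidefiniteness and (2) give
$$\sum_{j\ne l}b_{jl}\langle v_j,v_l\rangle\ge-\sum_jf_j\|v_j\|^2\ge-\frac\delta4\sum_{j\ne l}b_{jl}\|v_j\|^2,$$
with all indices in $\mathcal C(u)$. Thus $a=\mathbb E_\nu[\|v_J\|^2\mid u]$ and $c=\mathbb E_\nu[\langle v_J,v_L\rangle\mid u]$ satisfy $c\ge-\delta a/4$. It follows that $a+c\ge(1-\delta/2)(a-c)$. Moreover,
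$$\mathbb E_\nu[\|\mu_A-\bar z\|^2\mid u]=\frac{a+c}2,\qquad\mathbb E_\nu[\Delta_{JL}^2\mid u]=2(a-c).$$
Averaging over $u$, we obtain
$$\mathbb E_\nu\|\mu_A-\mathbb E_\nu[\mu_A\mid U]\|^2\ge(2-\delta)D.$$

Lemma 4 with $\theta=\delta/2$ now yields
$$\mathbb E_\nu\log\frac{P(A\mid U)}{P(A)}\ge(1-\delta)D-\frac2\delta\log4.$$
We also have $-\mathbb E_\nu\log P(A)=\log V+(1+\delta)D$. Write $H$ for Shannon entropy under $\nu$. Entropy is at most cross-entropy, so
$$H(J,L\mid U)\le-\mathbb E_\nu\log P(A\mid U)\le\log V+2\delta D+\frac2\delta\log4.$$
By symmetry, $H(J\mid U)=H(L\mid U)\ge H(L\mid J,U)$. The chain rule therefore gives
$$H(L\mid J,U)\le\tfrac12\log V+\delta D+\tfrac1\delta\log4.\tag{3}$$

**Stage III: return to the errors.** Let $g(j,u)$ be the density of $(J,U)$ under $\nu$. It vanishes when $j=j^*(u)$, so $M\ge\mathbb E_\nu[f_J(U)/g(J,U)]$. By the definition of $\nu$ and by symmetry,
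$$g(J,U)\,\nu(L\mid J,U)=\frac{b_{JL}(U)}{\omega V},\qquad\mathbb E_\nu\log b_{JL}(U)=\mathbb E_\nu\log f_J(U)-\delta D.$$
Jensen's inequality and (3) give
$$\log M\ge\log(\omega V)+\delta D-H(L\mid J,U)\ge\tfrac12\log V-(1+1/\delta)\log4.$$
Hence $V\le16^{1+1/\delta}M^2\le256^{1/\delta}M^2$. ∎

**Proof of Theorem 2.** Theorem 1 gives $M=M(\sigma^2)\ge\min\{v,\sqrt v\}$.

For part 1, let $k=\lfloor h/2\rfloor$. Map the first $k$ rows by a uniformly random injection into $[n]$, with image $T$, and leave the other rows matched. This prior is supported on $\mathcal S_{2,h}$. Its Bayes rule maximizes the likelihood over the support.

Attach an independent noise vector $\xi_j$ to each $z_j$, and set $w_i=\xi_{\pi^*(i)}$ for $i\le k$. With probability at least $1-e^{-M}$, some $z_j+\xi_j$ is strictly closer to another point $z_l$ than to $z_j$. Fix such a pair as a function of the $\xi$'s. Since $T$ is independent of them, the event $\{j\in T,\ l\notin T\}$ has conditional probability
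$$\frac{k(n-k)}{n(n-1)}\ge\frac h{6n}.$$
On this event, redirecting a row from $j$ to $l$ raises the likelihood within the support, so the Bayes rule fails. Finally, $1-e^{-M}\ge\frac12\min\{1,v\}$.

For part 2, let the first $h$ rows choose their sources independently and uniformly, and leave the rest matched. The Bayes rule uses the nearest neighbor on each of these $h$ rows. It succeeds with probability $(1-M/n)^h\le e^{-hM/n}$.

For part 3, let $s_j$ be the probability that the map sends $z_j+w$ to $j$. The nearest-neighbor map maximizes $\sum_js_j$, so $\sum_j(1-s_j)\ge M$. The success probability is $\prod_js_j\le e^{-M}$. ∎

## 3 ORACLE CASE ESTIMATOR

For a general design, the inner-product score of Zhang and Li [2023a] needs a correction for unequal norms. The result is the nearest-neighbor rule.

> **Algorithm 1** Oracle greedy estimator.
>
> **Input:** $\mathbf Y$, $\mathbf X$ and $\mathbf B^*$.
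>
> **Output:** $\widehat\pi(i)=\operatorname{argmax}_j\{\langle y_i,z_j\rangle-\frac12\|z_j\|^2\}$ for each $i$.

We compare it with the *linear assignment* estimator, which maximizes $\sum_i\langle y_i,z_{\pi(i)}\rangle$ over permutations.

### 3.1 MAIN RESULTS FOR THE ORACLE CASE

For $\varepsilon\in(0,1)$, the largest tolerable noise variance is
$$\sigma^2_{d,h}(\varepsilon)=\sup\{\sigma^2:R_{d,h}(\sigma^2)\le\varepsilon\}.$$
Let $t_\varepsilon$ be the unique solution of $V(t_\varepsilon)=\varepsilon$, and put $\Lambda=\min_{j\ne l}\Delta_{jl}^2/t_\varepsilon$. The closest pair contributes $2e^{-\Lambda}$ to $V(t_\varepsilon)$, so $\Lambda\ge\log(2/\varepsilon)$.

**Theorem 5.** *Fix $\alpha\in(0,1]$ and $d\ge2$. There is $\varepsilon_0=\varepsilon_0(\alpha,d)>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all $n,m$, all $\max\{2,\alpha n\}\le h\le n$, and all distinct $z_1,\dots,z_n\in\mathbb R^m$. With $\delta=4/\sqrt\Lambda\le4/\sqrt{\log(2/\varepsilon)}$,*
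$$\frac1{1+\delta}\le\frac{4\,\sigma^2_{1,h}(\varepsilon)}{t_\varepsilon}\le(1+\delta)^2,\qquad\frac1{1+\delta}\le\frac{8\,\sigma^2_{d,h}(\varepsilon)}{t_\varepsilon}\le(1+\delta)^2.$$
*The two lower estimates are achieved by linear assignment and by Algorithm 1, respectively. In particular,*
$$\frac2{(1+\delta)^3}\le\frac{\sigma^2_{1,h}(\varepsilon)}{\sigma^2_{d,h}(\varepsilon)}\le2(1+\delta)^3.$$

Thus, to leading order, Algorithm 1 cannot be improved on $\mathcal S_{d,h}$ for any design. On permutations it can be improved by 3 dB, and no more, for every design. The whole cost is incurred between $d=1$ and $d=2$.

**Remark 6.** The lower bound on the ratio persists for unbounded $d$, because the classes are nested. The upper bound does not. Take $\Delta_{12}=1$ with all other distances very large, and let $h$ rows choose between $z_1$ and $z_2$ at random. Recovery then requires $\sigma^2=O(1/\log h)$, while the permutation threshold stays bounded away from zero as $n$ grows.

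For Gaussian designs no bound on $d$ is needed. In the next statement, probabilities are over both $\mathbf X$ and $\mathbf W$, and
$$\ell(s)=\log\det(\mathbf I+\mathbf B^{*\top}\mathbf B^*/s)-4\log n.$$

**Corollary 7.** *Let $\mathbf X$ have i.i.d. $\mathsf N(0,1)$ entries. Let $n\to\infty$, with $p$, $m$, $\sigma$ and $\mathbf B^*\ne0$ depending arbitrarily on $n$. Fix $\alpha,\delta\in(0,1]$ and let $h\ge\alpha n$.*

1. *If $\ell(2\sigma^2)\to\infty$, the error of Algorithm 1 tends to zero uniformly over all selection matrices. If $\ell(2\sigma^2/(1+\delta))\to-\infty$, the mini-max error over $\mathcal S_{n,h}$ tends to one.*
2. *The same statements hold for linear assignment and permutations in $\mathcal S_{1,h}$, with $\sigma^2$ in place of $2\sigma^2$.*

If $\mathbf B^*$ has $m$ equal nonzero singular values, the two boundaries are
$$\mathsf{SNR}=2(n^{4/m}-1)\qquad\text{and}\qquad\mathsf{SNR}=n^{4/m}-1.$$
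The second is the known permutation boundary, included for comparison. In our notation, the row-wise condition of Dai et al. [2023] reads $\mathsf{SNR}\ge n^{8/m}-1$ to leading order. It matches the first boundary only when $m\gg\log n$.

### 3.2 PROOFS

We first treat permutations. Union bounds over cycles and second moments of swaps are standard for random designs [Cullina et al., 2018, Kunisky and Niles-Weed, 2022, Wang et al., 2022]. The next lemma makes the second moment work for every design.

Let $\xi_j$ be the noise on the row whose source is $j$. Swapping the sources $j$ and $l$ raises the likelihood exactly on the event
$$F_{jl}=\{\langle\xi_j-\xi_l,z_l-z_j\rangle>\Delta_{jl}^2\}.$$
Its probability is $q_{jl}=Q(\Delta_{jl}/(\sqrt2\sigma))$.

**Lemma 8.** *For distinct $j,l,k$, we have $\mathbb P(F_{jl}\cap F_{jk})\lesssim\sqrt{q_{jl}q_{jk}q_{lk}}$.*

*Proof.* Let $(t_1,t_2,t_3)=(\Delta_{jl},\Delta_{jk},\Delta_{lk})/(\sqrt2\sigma)$, and assume $t_1\ge t_2$. Let $\gamma$ be the cosine of the angle at $z_j$. The event is $\{g_1>t_1,\ g_2>t_2\}$ for standard normals with correlation $\gamma/2$.

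Put $\psi(s)=s_1^2+s_2^2-\gamma s_1s_2$. The joint density is at most a constant times $\exp\{-\psi(s)/(2(1-\gamma^2/4))\}$. Note that $\psi(s)\ge(1-\gamma^2/4)s_1^2$. For $s=(t_1+a,t_2+b)$ with $a,b\ge0$, it follows that
$$\frac{\psi(s)}{1-\gamma^2/4}\ge\psi(s)+\frac{\gamma^2s_1^2}4=\psi(t_1,t_2)+a(2t_1-\gamma t_2)+a^2+2bt_2+\Big(b-\frac{\gamma s_1}2\Big)^2.$$
Here $2t_1-\gamma t_2\ge t_1$, and the law of cosines gives $\psi(t_1,t_2)=(t_1^2+t_2^2+t_3^2)/2$.

The integral over $b$ is at most $\min\{1/t_2,\sqrt{2\pi}\}$. The remaining integral over $a$ is at most $\min\{2/t_1,\sqrt{2\pi}\}$. Therefore
$$\mathbb P(F_{jl}\cap F_{jk})\lesssim\frac{e^{-(t_1^2+t_2^2+t_3^2)/4}}{(1+t_1)(1+t_2)}.$$
The claim follows from (1) and $1+t_3\le(1+t_1)(1+t_2)$. ∎

**Proposition 9.** *For every permutation, linear assignment fails with probability at most $4V(4\sigma^2)$. Conversely, there are absolute constants $c,C>0$ such that for $\delta\in(0,1]$,*
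$$R_{1,h}(\sigma^2)\ge\frac{\lambda}{1+C\sqrt\lambda+\lambda},\qquad\lambda=c\Big(\frac hn\Big)^2\sqrt\delta\;V\Big(\frac{4\sigma^2}{1+\delta}\Big).$$

*Proof.* Let $\mathbf G$ have zero diagonal and off-diagonal entries $e^{-\Delta_{jl}^2/(8\sigma^2)}$, so that $\|\mathbf G\|_{\rm F}^2=V(4\sigma^2)$. If linear assignment fails, then rotating the sources along some cycle does not lower the likelihood. By (1), a given cycle has this property with probability at most the product of its entries in $\mathbf G$. The error is therefore at most
$$\sum_{k\ge2}\frac{\operatorname{tr}(\mathbf G^k)}k\le\frac12\sum_{k\ge2}\|\mathbf G\|_{\rm F}^k.$$
This is at most $V(4\sigma^2)$ when $V(4\sigma^2)\le1/4$. Otherwise the first claim is trivial.

For the converse, choose a uniform $h$-subset $T$, permute it uniformly, and reveal $T$ to the estimator. The Bayes rule fails if $F_{jl}$ occurs for some pair in $T$. Let $N$ count these unordered pairs.

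Let $r_k$ be the probability that $k$ given indices all lie in $T$. Then $r_2\ge h^2/(2n^2)$, $r_3\le r_2^{3/2}$ and $r_4\le r_2^2$. Put $\lambda_0=\mathbb EN=r_2\sum_{j<l}q_{jl}$, and let $\mathbf H$ have zero diagonal and off-diagonal entries $\sqrt{q_{jl}}$. Disjoint pairs give independent events $F_{jl}$. Lemma 8 and $\operatorname{tr}(\mathbf H^3)\le\|\mathbf H\|_{\rm F}^3$ thus yield
$$\mathbb EN^2\le\lambda_0+C'r_3\operatorname{tr}(\mathbf H^3)+\lambda_0^2\le\lambda_0+C\lambda_0^{3/2}+\lambda_0^2.$$
Hence $\mathbb P(N>0)\ge\lambda_0/(1+C\sqrt{\lambda_0}+\lambda_0)$, which is increasing in $\lambda_0$. Finally, (1) implies $Q(t)\gtrsim\sqrt\delta\,e^{-(1+\delta)t^2/2}$, so $\lambda_0\ge\lambda$. ∎

**Proof of Theorem 5.** By the union bound, Algorithm 1 fails on $\mathcal S_{d,h}$ with probability at most $\frac d2V(8\sigma^2)$. Let $(R,\kappa)$ be either $(R_{1,h},4)$ or $(R_{d,h},8)$. Together with Theorem 2 and Proposition 9, this gives, for every $\delta\in(0,1]$,
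$$c\min\Big\{1,\ 256^{-1/\delta}\,V\Big(\frac{\kappa\sigma^2}{1+\delta}\Big)\Big\}\le R(\sigma^2)\le CV(\kappa\sigma^2),\tag{4}$$
where $c,C$ depend only on $\alpha$ and $d$.

Take $\delta=4/\sqrt\Lambda$, which is at most one when $\varepsilon_0$ is small. Comparing the energies term by term gives
$$V\big(t_\varepsilon/(1+\delta)\big)\le\varepsilon e^{-\delta\Lambda},\qquad V\big((1+\delta)t_\varepsilon\big)\ge\varepsilon e^{\delta\Lambda/2}.$$

- If $\kappa\sigma^2\le t_\varepsilon/(1+\delta)$, then (4) gives $R\le C\varepsilon e^{-4\sqrt\Lambda}$.
- If $\kappa\sigma^2\ge(1+\delta)^2t_\varepsilon$, then (4) gives $R\ge c\min\{1,\varepsilon e^{(2-\log4)\sqrt\Lambda}\}$.

Since $\Lambda\ge\log(2/\varepsilon_0)$, a small enough $\varepsilon_0$ makes the first bound at most $\varepsilon$ and the second greater than $\varepsilon$. ∎

**Proof of Corollary 7.** Put $k_{jl}=e^{-\Delta_{jl}^2/t}$, and let $s_a$ be the eigenvalues of $4\mathbf B^{*\top}\mathbf B^*/t$. Gaussian integration gives
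$$\mathbb Ek_{12}=\prod_a(1+s_a)^{-1/2},\qquad\mathbb Ek_{12}k_{13}=\prod_a\Big[\Big(1+\frac{s_a}2\Big)\Big(1+\frac{3s_a}2\Big)\Big]^{-1/2}\le(\mathbb Ek_{12})^{3/2}.$$
Write $\Phi(t)=n^2\mathbb Ek_{12}=e^{-\ell(t/4)/2}$.

For any selection matrix, the union bound shows that Algorithm 1 fails with probability at most $\Phi(8\sigma^2)$. By Proposition 9, linear assignment fails on a permutation with probability at most $4\Phi(4\sigma^2)$. This proves the two positive statements.

For the converses, $\mathbb EV(t)=(1-1/n)\Phi(t)$ and $\operatorname{Var}V(t)\le2\Phi(t)+4\Phi(t)^{3/2}$. Hence $V(t)\to\infty$ in probability whenever $\Phi(t)\to\infty$. The priors used for part 2 of Theorem 2 and for Proposition 9 do not depend on $\mathbf X$. We may therefore apply those Bayes bounds conditionally on $\mathbf X$ and average, with $t=8\sigma^2/(1+\delta)$ and $t=4\sigma^2/(1+\delta)$ respectively. ∎

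## 4 NON-ORACLE CASE ESTIMATOR

Now $\mathbf X$ has i.i.d. standard normal entries and $\mathbf B^*$ is unknown. Put $\mathbf S=\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top$.

> **Algorithm 2** Non-oracle greedy estimator [Zhang and Li, 2023a].
>
> **Input:** $\mathbf Y$ and $\mathbf X$.
>
> **Output:** $\widehat\pi(i)=\operatorname{argmax}_j\mathbf S_{ij}$ for each $i$.

Its counterpart for permutations is linear assignment with the scores $\mathbf S$ [Zhang and Li, 2020].

### 4.1 MAIN RESULTS FOR THE NON-ORACLE CASE

**Theorem 10.** *Fix $\alpha,\eta\in(0,1)$ and let $h=\lceil\alpha n\rceil$. Assume that, as $n\to\infty$,*
$$\mathsf{srank}(\mathbf B^*)\gg\log n,\qquad n\gg(1+1/\mathsf{SNR})^2\,p\log n.$$

1. *If $m\cdot\mathsf{SNR}\ge(8+\eta)\log n$, the error of Algorithm 2 tends to zero uniformly over $\mathcal S_{n,h}$. If $m\cdot\mathsf{SNR}\le(8-\eta)\log n$, the worst-case error of every estimator over this class tends to one, even if it is given $\mathbf B^*$.*
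2. *The same statements hold for $\mathcal S_{1,h}$ and linear assignment with scores $\mathbf S$, with $4$ in place of $8$.*

**Comparison with prior work.** At constant SNR, Zhang and Li [2023a] require $\mathsf{srank}(\mathbf B^*)\gg\log^4n$ and $n\gtrsim p\log^6n$. Theorem 10 reduces these conditions to $\mathsf{srank}(\mathbf B^*)\gg\log n$ and $n\gg p\log n$. Stage I below also shows that their oracle inner-product rule attains the constant $8$ under the stable rank condition alone. We do not claim that the sample size condition is optimal.

### 4.2 PROOF

The converses follow from Corollary 7, because $\log\det(\mathbf I+\mathbf A)\le\operatorname{tr}\mathbf A$ for positive semidefinite $\mathbf A$. For the positive statements, normalize $\|\mathbf B^*\|_{\rm F}=1$, so that $1/\sigma^2=m\cdot\mathsf{SNR}$. We use the Hanson–Wright and Bernstein inequalities [Vershynin, 2018].

**Stage I: the oracle scores have a margin.** For $t\in(0,1]$, the Hanson–Wright inequality gives
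$$\mathbb P\big(|\langle z_j,z_l\rangle-\mathbb 1\{j=l\}|>t\big)\le2e^{-ct^2\mathsf{srank}(\mathbf B^*)}.$$
So with probability tending to one, all these deviations are $o(1)$. Condition on such an $\mathbf X$.

For $j\ne\pi^*(i)$, the gap $\langle y_i,z_{\pi^*(i)}-z_j\rangle$ is Gaussian with mean $1+o(1)$ and variance $(2+o(1))\sigma^2$. Gaps in different rows are independent. For fixed $\gamma\in(0,1)$, a sum of $k$ gaps from different rows is therefore below $\gamma k$ with probability at most
$$\exp\{-k(1-\gamma-o(1))^2/(4\sigma^2)\}.$$

Choose $\gamma=\gamma(\eta)$ small. In part 1, take $k=1$ and a union bound over $n^2$ pairs. With probability tending to one, every gap is at least $\gamma$. In part 2, at most $n^k$ permutations differ from $\pi^*$ in exactly $k$ rows. Summing over $k$ shows that, with probability tending to one, each has total gap at least $\gamma k$.

**Stage II: $\mathbf S$ approximates the oracle scores.** Let $n_0\ge n-h$ be the number of matched rows, and put $\tau=1+1/\mathsf{SNR}=\mathbb E\|y_i\|^2$. We claim that with probability tending to one,
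$$\max_{i,j}\big|\mathbf S_{ij}-n_0\langle y_i,z_j\rangle\big|\lesssim\tau p+\tau\sqrt{np\log n}=o(n).\tag{5}$$

Since $m,p\ge\mathsf{srank}(\mathbf B^*)\gg\log n$, with probability tending to one all rows satisfy $\|y_l\|^2\le2\tau$ and $\|x_l\|^2\le2p$. Fix $i,j$ and let $I=\{i,j,\pi^*(i)\}$. Split
$$\mathbf S_{ij}=\sum_l\langle y_i,y_l\rangle\langle x_l,x_j\rangle$$
into three parts. In the conditional estimates, we use the norm bounds only for the vectors being conditioned on.

- *Indices in $I$.* These terms are $O(\tau p)$. So are the at most three copies of $\langle y_i,z_j\rangle$ that correspond to them.
- *Matched indices outside $I$.* Given $(y_i,x_j)$, the terms are i.i.d. products of two jointly Gaussian variables. They have mean $\langle y_i,z_j\rangle$ and sub-exponential norm $O(\tau\sqrt p)$. By Bernstein's inequality, their centered sum is $O(\tau\sqrt{np\log n})$ except with probability $n^{-4}$.
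- *Mismatched indices outside $I$.* We extend the three-class decomposition of Pananjady et al. [2018] to selections. In the graph with edges $\{l,\pi^*(l)\}$ for mismatched $l$, every subgraph has no more edges than vertices. The graph is therefore 3-colorable. Let $A$ consist of the mismatched indices outside $I$ of one color. Then $(x_l)_{l\in A}$ is independent of $(x_j,y_i,(y_l)_{l\in A})$. Given the latter, the sum over $A$ is a centered Gaussian with variance at most $8np\tau^2$. It is $O(\tau\sqrt{np\log n})$ except with probability $n^{-4}$.

A union bound over $i,j$ proves (5).

**Stage III: conclusion.** By (5), each entry of $\mathbf S/n_0$ is within $o(1)$ of the oracle score $\langle y_i,z_j\rangle$. Stage I gives a margin of $\gamma$ per changed row, so the maximizer is $\pi^*$ in both parts. ∎

## 5 CONCLUSION

With known $\mathbf B^*$ and Gaussian noise, one pairwise energy determines the small-error threshold for exact recovery of both permutations and selection matrices of bounded multiplicity. When a constant fraction of mismatches is allowed, the two thresholds differ asymptotically by a factor of two for every design with distinct rows. The greedy nearest-neighbor rule attains the selection threshold. For Gaussian designs of high stable rank, the same gap holds without knowledge of $\mathbf B^*$, given enough samples and matched rows.

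The factor two is specific to exact recovery. For almost exact recovery with high-dimensional Gaussian designs, row-wise and joint matching have the same first-order threshold [Dai et al., 2023, Wee et al., 2026]. We leave open the best dependence on $\delta$ in Theorem 1, which controls the rate at which the ratio in Theorem 5 approaches two.
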